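# A note on the cost of rerouting parametric maximum flows with one, two or more critical nodes

Claude

*Autonomous unpublished manuscript*

**Abstract** Scutellà (2007) let the capacities of a parametric network vary monotonically at one critical node, besides the source and the sink, and asked what happens with several such nodes. We study how many arc flows must change when a maximum flow is maintained over $h$ parameter values, all known in advance.

For $k\ge2$ critical nodes we construct networks with affine capacities, $n$ nodes and $m$ arcs, possibly dense, on which every choice of maximum flows changes $\Omega(m)$ arcs at each of $\Theta(2^kn)$ consecutive integer values. For $k=2$ this happens even with nested minimum cuts. We then prove that one critical node cannot have this effect if the capacities are affine or concave: for equally spaced values, some sequence of real-valued maximum flows makes only $O(m\log h+nh)$ changes.

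With convex capacities, one critical node does force $\Omega(nm)$ changes over $O(n)$ values. Scutellà's $O(nm\log n)$ time bound is therefore optimal, up to the logarithm, among algorithms that update the flow by arcs, paths or cycles within the capacity bounds.

**Keywords** Maximum flow · Parametric arc capacity · Reoptimization · Lower bound

## Introduction

A reoptimization algorithm obtains each maximum flow of a sequence by modifying the previous one. It can be fast only if consecutive problems have similar solutions. This note examines when such solutions exist in parametric networks.

Gallo, Grigoriadis, and Tarjan (1989) considered networks whose source arcs grow with a parameter $\lambda$ and whose sink arcs shrink. The minimum cuts are then nested, and $O(n)$ maximum flows can be found within the time bound of one run of the push-relabel algorithm. Arai, Ueno, and Kajitani (1993) obtained related results on cuts when the parametric arcs meet at an intermediate node. Granot, McCormick, Queyranne, and Tardella (2012) gave general conditions that yield both nested cuts and fast flow updates.

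Scutellà (2007) added to the model of Gallo et al. a *critical node*, whose leaving arcs grow and whose entering arcs shrink. Her Theorem 2.4 states that the maximum flows themselves can be computed for $O(n)$ parameter values in $O(nm\log n)$ time. She left open the case of several critical nodes, pointing to their need to cooperate as the obstacle, and the case of a node whose arcs all shrink.

The number of breakpoints does not reveal this obstacle. Fixing the sides of $k$ critical nodes gives $2^k$ networks of the kind studied by Gallo et al., so there are $O(n)$ breakpoints for every fixed $k$. A further question has arisen since 2007. One maximum flow with polynomially bounded integer capacities can now be found in $m^{1+o(1)}$ time (Chen et al., 2022), and one may hope that the whole sequence can be maintained much faster than in time $nm$.

We address both matters by counting arc flow changes. A path whose first arc grows already forces $\Omega(n)$ changes per step, so the question concerns networks with many more arcs than nodes. For $m=\Theta(n^2)$ and $\lambda=1,\dots,h$ with $h=\Theta(n)$, our results are as follows.

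| Critical nodes | Monotone capacities | Changes needed in the worst case |
|---|---|---|
| one | affine or concave | $O(n^2\log n)$ (Theorem 3.1) |
| one | convex | $\Theta(n^3)$ (Theorem 2.2) |
| two | affine | $\Theta(n^3)$ (Theorem 2.1) |

Thus, for affine capacities, the second critical node multiplies the necessary rerouting by almost $n$. With $k\ge2$ critical nodes an arc can be forced to fill and empty $\Theta(2^kn)$ times, and this order is the largest possible. If the source arcs grow and all the arcs at one node shrink, the number can be $2^{\Omega(n)}$. The lower bounds are unconditional and hold for every choice of maximum flows. They do not apply to computing only values or cuts, or to arbitrary implicit representations of the flows.

Two devices in the constructions have precedents. Zadeh (1972) made a particular augmenting path algorithm repeatedly reroute flow across a dense bipartite graph. Our doubling step is in the spirit of Carstensen's (1983) networks with exponentially many breakpoints. The number of reroutings has been studied for on-line flows and assignments by Gupta, Kumar, and Stein (2014), and by Krishnaswamy, Li, and Suriyanarayana (2022), who also give an off-line lower bound when jobs both arrive and depart. Dahlgaard (2016) and Saranurak and Wang (2026) prove conditional lower bounds for maintaining the flow value under arc insertions. Those updates enlarge sink arcs as well as source arcs, which the present model forbids.

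Section 1 fixes the model and recalls two standard facts. Section 2 contains the lower bounds. Section 3 proves the upper bound for one critical node.

## 1 Parametric networks with critical nodes

### 1.1 The model

Let $G=(V,E)$ be a directed graph without parallel arcs, with $n$ nodes, $m$ arcs, source $s$ and sink $t$. We assume that no arc enters $s$ or leaves $t$. The nodes $s$ and $t$, together with $k$ further *critical* nodes, are the *terminals*. The remaining nodes are *ordinary*.

The parameter takes values $\lambda_1<\dots<\lambda_h$, with $h\ge2$. On $[\lambda_1,\lambda_h]$ each capacity $c_\lambda(e)$ is nonnegative, and it is

- nondecreasing if $e$ leaves a terminal;
- nonincreasing if $e$ enters a terminal;
- a positive constant $c(e)$ if both ends of $e$ are ordinary.

Arcs of the last kind are called *inner*. Arcs between two terminals are necessarily constant. For $k=1$ this is Scutellà's model. A network is *affine*, *concave* or *convex* if all its capacity functions are.

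A *selection* is a sequence $f_1,\dots,f_h$, where $f_i$ is a real-valued maximum flow for $\lambda_i$. A *change* is a pair $(e,i)$ with $f_i(e)\ne f_{i+1}(e)$. The *turnover* of an inner arc $e$ is
$$\frac1{c(e)}\sum_{i=1}^{h-1}|f_{i+1}(e)-f_i(e)|.$$
No selection has more than $m(h-1)$ changes.

### 1.2 Cuts and pseudoflows

Write $c_\lambda(X)$ for the capacity of the arcs leaving $X\subseteq V$. For a set $S$ of terminals, an *$S$-cut* is a set $S\cup B$, where $B$ consists of ordinary nodes. Let $\kappa_\lambda(S)$ be the minimum capacity of an $S$-cut. As a function of $B$, the capacity has the form
$$F_\lambda(B)=\psi(\lambda)+F(B)+\sum_{v\in B}\varphi_v(\lambda). \tag{1}$$
Here $F$ is the submodular cut function of the inner arcs. The term $\varphi_v$ is the capacity from $v$ to the terminals outside $S$, minus the capacity from $S$ to $v$. Hence $\varphi_v$ is nonincreasing, whatever $S$ is. The next fact is the usual nesting argument (Topkis, 1978).

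**Property 1.1.** *Let $F_\lambda$ have the form (1), with $F$ submodular and all $\varphi_v$ nonincreasing, and let $B^*$ minimize $F_\mu$. For every $B$,*
$$F_\lambda(B\cup B^*)\le F_\lambda(B)\ \text{ if }\lambda\ge\mu,\qquad F_\lambda(B\cap B^*)\le F_\lambda(B)\ \text{ if }\lambda\le\mu.$$
*In particular, the smallest minimizers form an increasing chain.*

**Proof:** For $\lambda\ge\mu$,
$$F_\lambda(B\cup B^*)-F_\lambda(B)\le F_\lambda(B^*)-F_\lambda(B\cap B^*)\le F_\mu(B^*)-F_\mu(B\cap B^*)\le0.$$
For $\lambda\le\mu$ the same inequalities hold with $\cup$ and $\cap$ exchanged. □

A *pseudoflow* satisfies the capacity constraints, and flow conservation at the ordinary nodes. Its net outflow from $S$ is at most $\kappa_\lambda(S)$. If equality holds we call it *$S$-maximum*. It then saturates the arcs leaving any minimum $S$-cut and is zero on the arcs entering that cut.

We will also confine some inner arcs to subintervals of $[0,c(e)]$. The capacity of a cut is then the sum of the upper bounds of its leaving arcs, minus the sum of the lower bounds of its entering arcs. It still has the form (1). The following is a special case of lexicographically maximum flows (Megiddo, 1974).

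**Property 1.2.** *Let the terminals be $r_1,r_2,r_3$, in any order, and let $S=\{r_1\}$ and $S'=\{r_1,r_2\}$. If some pseudoflow respects the given bounds, then one such pseudoflow is both $S$-maximum and $S'$-maximum with respect to these bounds.*

**Proof:** Maximize the net outflow from $S$ and, subject to this, the net outflow from $S'$. No residual path leads from $r_1$ to another terminal, or from $r_2$ to $r_3$. The sets reachable from $S$ and from $S'$ are cuts whose capacities equal the two outflows. □

## 2 The lower bounds

**Theorem 2.1 (Forced alternation).** *Let $k\ge2$, let $r\ge2$ be even, let $1\le M\le r^2$, and put $h=2^{k-2}r$. There is an affine network with $k$ critical nodes, $3r+2k+1$ nodes and $M+O(k(r+k))$ arcs that contains $M$ inner arcs of capacity one with the following property. For $\lambda=1,\dots,h$, every maximum flow saturates all of them if $\lambda$ is odd, and is zero on all of them if $\lambda$ is even.*

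*The coefficients are integers of absolute value $h^{O(k)}$. For $k=2$ there are nested minimum cuts for $\lambda=1,\dots,h$, with both critical nodes always on the sink side.*

For $r\ge k$ and $M\ge kr$ we have $n=\Theta(r)$, $m=\Theta(M)$ and $h=\Theta(2^kn)$. Every selection then makes $\Omega(mh)$ changes.

We first force the alternation on one arc. Consider a directed graph on a node set $N$, with constant nonnegative integer capacities, and the function
$$E_\lambda(x)=\sum_{v\in N}(\alpha_v+\lambda w_v)x_v+\sum_{(v,v')}c(v,v')\,x_v(1-x_{v'}),\qquad x\in\{0,1\}^N,$$
where $\alpha_v$ and $w_v$ are integers. Suppose that there is a distinguished arc $(u_1,u_2)$ of capacity one. We call $E$ an *oscillator of length $h$* if, for $\lambda=1,\dots,h$, some minimizer of $E_\lambda$ has
$$(x_{u_1},x_{u_2})=\begin{cases}(1,0)&\text{if }\lambda\text{ is odd},\\ (0,1)&\text{if }\lambda\text{ is even}.\end{cases}$$
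Nodes with $w_v>0$ are called *positive*. They will become the critical nodes.

### 2.1 Two critical nodes

The idea is that each unit increase of $\lambda$ brings two more units of flow, alternately to $u_1$ and to $u_2$, while each of these nodes gains one unit of outlet. They must therefore exchange one unit at odd values, and nothing at even values.

**Property 2.1.** *For every even $r$ there is an oscillator of length $r$ with $r+2$ nodes, two of them positive.*

**Proof:** Take nodes $u_1,u_2,v_1,\dots,v_r$. Let $j(i)=1$ for odd $i$ and $j(i)=2$ for even $i$, and set
$$E_\lambda(x)=\sum_{i=1}^r\Big[2(i-1-\lambda)+2\big(1-x_{u_{j(i)}}\big)\Big]x_{v_i}+\lambda(x_{u_1}+x_{u_2})+x_{u_1}(1-x_{u_2}).$$
Fix $\lambda\in\{1,\dots,r\}$. The bracket is nonpositive for $i\le\lambda$ and nonnegative for $i>\lambda$. Whatever $x_{u_1}$ and $x_{u_2}$ are, it is thus optimal to put $x_{v_i}=1$ exactly for $i\le\lambda$. Up to a constant, what remains is
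$$(\lambda-2\lceil\lambda/2\rceil)x_{u_1}+(\lambda-2\lfloor\lambda/2\rfloor)x_{u_2}+x_{u_1}(1-x_{u_2}).$$
For odd $\lambda$ this equals $x_{u_2}(1-x_{u_1})$, which is minimized at $(1,0)$. For even $\lambda$ it equals $x_{u_1}(1-x_{u_2})$, which is minimized at $(0,1)$. □

In both cases $(0,0)$ is also a minimizer. So the nested sets $\{v_1,\dots,v_\lambda\}$ minimize $E_\lambda$ too.

### 2.2 More critical nodes

**Property 2.2.** *An oscillator of even length $h$ on $N$ can be extended to one of length $2h$ by adding two nodes, one of them positive, and at most $|N|$ arcs.*

**Proof:** Let $T=h\sum_v|w_v|$. Add nodes $\bar u$ and $\bar v$, and define
$$\begin{aligned}E'_\lambda(x)=E_\lambda(x)&+\sum_{v\in N:\,w_v<0}h|w_v|\big(x_v+x_{\bar u}(1-x_v)\big)+\sum_{v\in N:\,w_v>0}hw_v\,x_{\bar v}(1-x_v)\\&+T(2\lambda-2h-1)(x_{\bar u}-x_{\bar v}).\end{aligned}$$
This function has the required form, and $\bar u$ is its only new positive node. The two sums contribute an amount in $[0,T]$ to the coefficient of $x_{\bar u}$, and likewise to that of $x_{\bar v}$.

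For $\lambda\le h$ it is therefore optimal to put $(x_{\bar u},x_{\bar v})=(1,0)$. Then $E'_\lambda$ equals $E_\lambda$ up to a constant.

For $\lambda\ge h+1$ it is optimal to put $(x_{\bar u},x_{\bar v})=(0,1)$. The sums then equal $-h\sum_{v\in N}w_vx_v$ up to a constant, so $E'_\lambda$ equals $E_{\lambda-h}$ up to a constant. Since $h$ is even, the alternation continues. □

**Proof of Theorem 2.1:** Start from Property 2.1 and apply Property 2.2 $k-2$ times. This gives an oscillator of length $h$ with $r+2k-2$ nodes, $k$ of them positive, and $O(k(r+k))$ arcs. Each application multiplies $\sum_v|w_v|$ by at most $1+4h$, so all coefficients are $h^{O(k)}$.

Write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$. Add nodes $s,t,z$ and arcs with capacities
$$c_\lambda(s,v)=\alpha_v^-+\lambda w_v^-,\qquad c(v,t)=\alpha_v^+,\qquad c_\lambda(v,z)=\lambda w_v^+\quad(v\in N),$$
$$c(z,t)=h\sum_vw_v^+,$$
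omitting those whose capacity is identically zero. With the positive nodes as critical nodes, the rules of Section 1.1 hold.

Moving $z$ to the sink side never increases the capacity of a cut. With $z$ there, the capacity is $E_\lambda(x)$ plus a term independent of $x$, where $x$ indicates the source side. Hence $(u_1,u_2)$ leaves a minimum cut when $\lambda$ is odd, and enters one when $\lambda$ is even. Every maximum flow gives this arc the value one in the first case and zero in the second.

Now multiply all capacities by $M$. Choose a bipartite graph $H$ with sides $P$ and $Q$ of size $r$, and $M$ unit arcs directed from $P$ to $Q$. Replace $(u_1,u_2)$ by $H$, together with arcs $(u_1,a)$ of capacity $\deg_H(a)$ for $a\in P$, and arcs $(b,u_2)$ of capacity $\deg_H(b)$ for $b\in Q$. This subnetwork can carry exactly the amounts in $[0,M]$ from $u_1$ to $u_2$, as the replaced arc could. So every maximum flow sends $M$ units through $H$ at odd values and none at even values.

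For $k=2$, the sets $\{s,v_1,\dots,v_\lambda\}$ are minimum cuts, by the observation after Property 2.1. □

The length of the alternation has the largest possible order.

**Property 2.3.** *For any parameter values, an affine network with $k$ critical nodes has a selection in which every inner arc has turnover at most $2^k(n-k-1)$.*

**Proof:** The maximum flow value is the minimum of $\kappa_\lambda(S)$ over the $2^k$ terminal sets with $s\in S$ and $t\notin S$. By Property 1.1, each of these functions is the minimum of at most $n-k-1$ affine functions. So the value has at most $2^k(n-k-1)$ linear pieces. Choose maximum flows at the ends of the pieces and interpolate linearly. The resulting flows are feasible and maximum, and each piece adds at most one to the turnover. □

### 2.3 A single node

The same oscillators apply to the other case left open by Scutellà.

**Corollary 2.1.** *There are affine networks with nondecreasing source arcs, nonincreasing arcs at one further node, and all other arcs constant, on which every selection makes $\Omega(m)$ changes at each of $2^{\Omega(n)}$ consecutive steps.*

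**Proof:** In the proof of Theorem 2.1, replace the arcs at $z$ by an arc $(s,z)$ of capacity $h\sum_vw_v^+$ and arcs $(z,v)$ of capacity $(h-\lambda)w_v^+$. Add $hw_v^+$ to the capacity of $(v,t)$. Now $z$ can be placed on the source side, and the cut capacity is again $E_\lambda(x)$ plus a term independent of $x$. Continue as before, with $k=r$ and $M=r^2$. □

Scutellà's own model allows arbitrary monotone functions. There a much simpler example suffices, in which affine functions are truncated at zero.

**Theorem 2.2.** *For $r\ge2$ and $1\le M\le r^2$, there is a convex network with one critical node, $3r+3$ nodes and $M+O(r)$ arcs, in which $M$ inner unit arcs alternate as in Theorem 2.1 for $\lambda=1,\dots,r$.*

**Proof:** Connect the critical node $u$ to $t$ through $H$, as $u_1$ was connected to $u_2$ above. For $i=1,\dots,r$, add a node $v_i$ and an arc $(s,v_i)$ of capacity $M(\lambda-i+1)^+$. Give $v_i$ one leaving arc, of capacity $M(i+1-\lambda)^+$, directed to $u$ if $i$ is odd and to $t$ if $i$ is even.

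At an integer $\lambda$, only $v_\lambda$ can carry flow. Every maximum flow sends $M$ units through it, and these cross $H$ exactly when $\lambda$ is odd. □

### 2.4 Consequences for the time complexity

Dynamic trees (Sleator and Tarjan, 1983) modify a whole path in one operation, but this does not avoid the lower bounds. Call a *push* the operation of sending a common amount along a simple path or cycle, which increases the flow on forward arcs and decreases it on backward arcs. Changing one arc is a special case.

**Corollary 2.2.** *On the networks of Theorems 2.1 and 2.2, an algorithm that moves from each maximum flow to the next by pushes, keeping the inner arcs within their bounds, performs at least $M/3$ pushes per step. In particular, $O(n)$ parameter values can require $\Omega(nm)$ pushes, both with one critical node and convex capacities, and with two critical nodes and affine capacities.*

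**Proof:** A push that uses an arc of $H$ has amount at most one. Along a path or cycle inside $H$, forward and backward arcs alternate. So a cycle inside $H$ leaves the total flow on $H$ unchanged, and a path inside $H$ changes it by at most one.

Only two outside nodes are adjacent to $H$. Hence any other simple path or cycle meets $H$ in at most three subpaths, and a push changes the total by at most three. The total must change by $M$ at each step. □

## 3 One critical node with concave capacities

We now show that Theorem 2.1 needs its second critical node, and that Theorem 2.2 needs its truncations. The *spread* of the parameter values is
$$L=\frac{\lambda_h-\lambda_1}{\min_i(\lambda_{i+1}-\lambda_i)}.$$
Thus $L\ge h-1$, with equality for equally spaced values.

**Theorem 3.1.** *Every concave network with one critical node has a selection in which each inner arc has turnover at most*
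$$24\lceil\log_2h\rceil+8\ln L+9.$$
*It also has a selection with $O(m\log(2L)+nh)$ changes.*

We construct three sequences of pseudoflows that vary little, and balance the critical node $u$ by taking convex combinations of them. The main point is that the weights also vary little. Separating the computation of a pseudoflow from the balancing of $u$ follows the approach of Scutellà (2007).

Rescale the parameter so that $\lambda_1=0$, $\lambda_h=L$ and all gaps are at least one. Replace each capacity by its piecewise linear interpolation at the $\lambda_i$. This preserves monotonicity and concavity.

### 3.1 Three sequences of pseudoflows

**Property 3.1.** *Let $S\subset S'$ be sets of one and two terminals. There are pseudoflows $y_1,\dots,y_h$, with $y_i$ both $S$-maximum and $S'$-maximum at $\lambda_i$, whose turnover on each inner arc is at most $1+8\lceil\log_2h\rceil$.*

**Proof:** Let $S\cup B_i$ and $S'\cup B'_i$ be the smallest minimum $S$-cut and $S'$-cut at $\lambda_i$. Both sequences increase, by Property 1.1.

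Suppose that $y_i$ and $y_l$ have been chosen, and let $i<j<l$. Call a node *moving* if it lies in $B_l\setminus B_i$ or in $B'_l\setminus B'_i$. Call an inner arc *settled* if neither end is moving. We claim that $y_j$ can be chosen between $y_i$ and $y_l$ on every settled arc.

Confine each settled arc $e$ to the interval with ends $y_i(e)$ and $y_l(e)$, and let $\hat c_\lambda\le c_\lambda$ be the resulting cut capacity. By concavity, the linear interpolation of $y_i$ and $y_l$ is a pseudoflow at $\lambda_j$ within these bounds. By Property 1.2, it suffices to show that the confinement does not lower $\kappa_{\lambda_j}(S)$ or $\kappa_{\lambda_j}(S')$.

Since $y_i$ and $y_l$ respect the new bounds, $S\cup B_i$ and $S\cup B_l$ remain minimum at $\lambda_i$ and $\lambda_l$, respectively. Property 1.1, applied to $\hat c$, gives an $S$-cut $S\cup B$ that minimizes $\hat c_{\lambda_j}$ and satisfies $B_i\subseteq B\subseteq B_l$.

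A settled arc leaving $B$ leaves both $B_i$ and $B_l$. It is saturated by $y_i$ and $y_l$, so its upper bound is unchanged. Similarly, a settled arc entering $B$ still has lower bound zero. Hence
$$\hat c_{\lambda_j}(S\cup B)=c_{\lambda_j}(S\cup B)\ge\kappa_{\lambda_j}(S).$$
The same argument applies to $S'$, which proves the claim.

Choose $y_1$ and $y_h$ by Property 1.2, and fill in the other indices by bisection, in at most $\lceil\log_2h\rceil$ rounds. In one round a node is moving in at most two index intervals, so an arc $e$ is unsettled in at most four. Inserting $y_j$ adds nothing to the turnover of $e$ if $e$ is settled, and at most two otherwise. □

Define the following functions of $\lambda$:
$$\kappa_0=\kappa_\lambda(\{s\}),\quad \kappa_1=\kappa_\lambda(\{s,u\}),\quad A=\kappa_\lambda(\{s,t\}),\quad \Gamma=\kappa_\lambda(\{u\}),\quad D=\kappa_1-\kappa_0.$$
The maximum flow value is $\min\{\kappa_0,\kappa_1\}$. Three applications of Property 3.1 give the sequences below, where the excess at $u$ is its inflow minus its outflow.

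| Sequence | $S\subset S'$ | Outflow from $s$ | Excess at $u$ |
|---|---|---|---|
| $y$ | $\{s\}\subset\{s,u\}$ | $\kappa_0$ | $-D$ |
| $y^{\rm in}$ | $\{s\}\subset\{s,t\}$ | $\kappa_0$ | $A$ |
| $y^{\rm out}$ | $\{u\}\subset\{s,u\}$ | $\kappa_1-\Gamma$ | $-\Gamma$ |

### 3.2 Balancing the critical node

The functions $A$ and $\Gamma$ are nonnegative and concave, being minima of such functions. Each is therefore either identically zero or positive on $(0,L)$. If $A\equiv0$, then $y^{\rm in}$ is already a selection with the required turnover. If $\Gamma\equiv0$, the same holds for $y^{\rm out}$. So assume that both are positive on $(0,L)$.

With the convention $0/0=0$, put
$$\theta=\frac{D^+}{A+D^+},\qquad \eta=\frac{D^-}{\Gamma+D^-},$$
and define, at each $\lambda_i$,
$$f=(1-\theta-\eta)\,y+\theta\,y^{\rm in}+\eta\,y^{\rm out}. \tag{2}$$
At most one of $\theta$ and $\eta$ is nonzero, so this is a convex combination. By the table, its excess at $u$ is zero and its value is $\min\{\kappa_0,\kappa_1\}$. Hence (2) is a selection.

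The gap $D$ is a difference of concave functions and may oscillate. The next property limits the effect of this on the weights.

**Property 3.2.** *Let $\Phi=A+D$. For all but finitely many $\lambda\in(0,L)$, we have $\Phi'(\lambda)\le\Phi(\lambda)/\lambda$.*

**Proof:** Fix $\lambda$ at which the capacities and the functions $\kappa_0,\kappa_1,A$ are differentiable. Let
$$X_0=\{s\}\cup B_0,\qquad X_1=\{s,u\}\cup B_1,\qquad X_2=\{s,t\}\cup B_2$$
attain $\kappa_0$, $\kappa_1$ and $A$, respectively. By submodularity, intersecting $X_0$ with $X_1$ or $X_2$ again gives a minimum $\{s\}$-cut. We may thus assume that $B_0\subseteq B_1\cap B_2$.

For an ordinary node $v$, write
$$a_v=c_\lambda(s,v),\quad p_v=c_\lambda(u,v),\quad b_v=c_\lambda(v,t),\quad q_v=c_\lambda(v,u),$$
with zero for missing arcs. Then $a'_v,p'_v\ge0$ and $b'_v,q'_v\le0$. Each minimum has the same derivative as a cut attaining it, so
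$$\Phi'=c'_\lambda(X_1)+c'_\lambda(X_2)-c'_\lambda(X_0).$$
The arcs between $v$ and the terminals contribute to this expression as follows. All other arcs are constant.

| Position of $v$ | Contribution |
|---|---|
| $B_0$ | $0$ |
| $(B_1\cap B_2)\setminus B_0$ | $b'_v+q'_v-a'_v$ |
| $B_1\setminus B_2$ | $b'_v$ |
| $B_2\setminus B_1$ | $p'_v+q'_v$ |
| outside $B_1\cup B_2$ | $p'_v+a'_v$ |

Therefore $\Phi'\le Z'$, where, with the sets held fixed,
$$Z=\sum_{v\notin B_1}p_v+\sum_{v\notin B_1\cup B_2}a_v.$$
Since $Z$ is concave and nonnegative on $[0,L]$, we have $Z'\le Z/\lambda$.

It remains to show that $Z\le\Phi$ at $\lambda$. Write $c_\lambda(X,Y)$ for the capacity from $X$ to $Y$, and use the identity
$$\begin{aligned}c_\lambda(X_1)+c_\lambda(X_2)={}&c_\lambda(X_1\cap X_2)+c_\lambda(X_1\cup X_2)\\&+c_\lambda(X_1\setminus X_2,\,X_2\setminus X_1)+c_\lambda(X_2\setminus X_1,\,X_1\setminus X_2).\end{aligned}$$
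The first term on the right is at least $\kappa_0$. The second includes $a_v+p_v$ for every $v\notin B_1\cup B_2$. The third includes $p_v$ for every $v\in B_2\setminus B_1$. Hence $\kappa_1+A\ge\kappa_0+Z$. □

**Property 3.3.** *Each of the sequences $\theta(\lambda_i)$ and $\eta(\lambda_i)$ has total variation at most $4\ln L+3$.*

**Proof:** This is clear for $h=2$, so let $h\ge3$. On $(0,L)$ the function $\theta$ is continuous and piecewise smooth, and it vanishes where $D\le0$. Since $A$ is concave and nonnegative, $A'\ge-A/(L-\lambda)$. Where $D>0$ we have $\theta=1-A/\Phi$ and $0<A/\Phi<1$. There, apart from finitely many points, Property 3.2 gives
$$\theta'=\frac A\Phi\left(\frac{\Phi'}{\Phi}-\frac{A'}A\right)\le\frac1\lambda+\frac1{L-\lambda}.$$
The total increase of $\theta$ on $[1,L-1]$ is thus at most $2\ln L$. Since $0\le\theta\le1$, its total variation there is at most $4\ln L+1$. This interval contains $\lambda_2,\dots,\lambda_{h-1}$, and the first and last steps add at most two.

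For $\eta$, reverse all arcs, exchange $s$ and $t$, and replace $\lambda$ by $L-\lambda$. The result is again a concave network with critical node $u$. The transformation exchanges $\kappa_0$ with $\kappa_1$ and $A$ with $\Gamma$, and hence $\theta$ with $\eta$. □

### 3.3 The number of changes

A small turnover could still consist of many tiny changes. The usual argument for basic solutions of linear programs removes them.

**Property 3.4.** *If the turnovers of a selection sum to $T$, then some selection makes at most $T+2nh$ changes on inner arcs.*

**Proof:** Keep the flows on the other arcs fixed. The inner flows are then constrained only by their bounds and by at most $nh$ conservation equations.

A *run* is an inner arc $e$ together with a maximal interval of indices on which its flow is constant. The run is *fractional* if this constant lies strictly between $0$ and $c(e)$. Among the solutions whose turnovers sum to at most $T$, choose one with the fewest fractional runs.

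Suppose that it has more than $nh$ of them. Then some nonzero perturbation, constant on each fractional run and zero elsewhere, preserves all the equations. The sum of the turnovers is affine along this perturbation, in both directions, until a fractional run reaches a bound or the value of an adjacent run. Move to the first such event in a direction that does not increase the sum. The number of fractional runs decreases, a contradiction.

Hence at most $2nh$ changes are adjacent to a fractional run. Every other change is between $0$ and $c(e)$, and contributes one to the sum of the turnovers. □

**Proof of Theorem 3.1:** Let $\Delta$ denote the difference between consecutive indices. On an inner arc $e$, formula (2) gives
$$|\Delta f(e)|\le|\Delta y(e)|+|\Delta y^{\rm in}(e)|+|\Delta y^{\rm out}(e)|+c(e)\big(|\Delta\theta|+|\Delta\eta|\big).$$
By Properties 3.1 and 3.3, the turnover is at most $3(1+8\lceil\log_2h\rceil)+2(4\ln L+3)$, as stated. For the number of changes, apply Property 3.4 and use $h\le L+1$. At most $4n$ arcs are not inner, and they account for at most $4nh$ further changes. □

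For integer data, the size of the coefficients can replace the spread.

**Corollary 3.1.** *Consider an affine network with one critical node and integer coefficients of absolute value at most $U\ge1$. For arbitrary real parameter values, it has a selection with turnover $O(\log(2mU))$ on each inner arc, and a selection with $O(m\log(2mU)+nh)$ changes.*

**Proof:** Every breakpoint of the maximum flow value is a ratio of integers of absolute value at most $mU$. If $[\lambda_1,\lambda_h]$ contains at least two breakpoints, their spread is therefore at most $2(mU)^3$. Apply Theorem 3.1 to these breakpoints and interpolate as in Property 2.3. The two end pieces add at most two to the turnover. With fewer than two breakpoints, interpolation alone suffices. The bound on changes follows from Property 3.4 as before. □

## 4 Conclusion

For affine capacities with polynomially bounded integer coefficients, one critical node is the limit of cheap rerouting. With one such node, there are maximum flows in which every inner arc has turnover $O(\log n)$. With two, a constant fraction of the arcs can be forced to fill and empty $\Theta(n)$ times, even when there are nested minimum cuts. The cooperation that Scutellà identified as an obstacle is thus forced by the networks themselves. For general monotone capacities, her time bound cannot be improved by more than a logarithmic factor by any algorithm that works by pushes within the capacity bounds.

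Theorem 3.1 uses advance knowledge of the capacities and may produce fractional flows. We do not know whether its logarithmic factor is necessary, or whether a comparable bound holds on-line or for integral flows.
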